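# The Limits of Self Correction in Variable Inclusion Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path algorithms such as LARS, forward selection and VISA admit a predictor when its covariance with the residual is large, and rely on later steps to repair early mistakes. We determine how much such repair can achieve when the design has independent Gaussian entries. Our lower bound is non-asymptotic. It covers every algorithm that scores an excluded predictor using only that predictor, the response and the predictors already admitted, with no limit on the number of steps or on computation. Suppose there are $S=o(n)$ nonzero coefficients of polynomially bounded range, $\log p=o(n)$ and $n\le p^{1-\delta}$. Then an explicit fixed point equation gives the smallest prediction error attainable with $k\le n$ false inclusions, up to arbitrarily small relative changes in the error and the sample size. For equal coefficients and polynomial sparsity, no such algorithm improves on the sample size threshold of ranking by marginal covariance, or on its exponent below that threshold. For equal coefficients we also find the exact threshold when a fixed fraction of $S$ variables may enter at once.

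*Some key words:* Variable Selection; VISA; Lasso; Path Algorithms; False Inclusions; Lower Bounds.

## 1 Introduction

Consider the regression model

$$\mathbf Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2\,\mathrm{Id}_n),\tag{1}$$

in which only $S$ of the $p$ coefficients are nonzero. When $p$ is large, many practical methods build a model gradually. Some, like forward selection, refit by least squares after each inclusion. Others, like the LARS algorithm for the Lasso (Efron *et al.*, 2004), keep the coefficients shrunk. In both cases the signal that has not yet been fitted acts as extra noise, and can draw irrelevant variables into the model.

Radchenko and James (2008) introduced Variable Inclusion and Shrinkage Algorithms (VISA) to correct the mistakes of an initial fit. VISA removes the shrinkage from a first group of variables, admits any variable whose covariance with the residual meanwhile reaches a cutoff, and then removes the shrinkage from the newcomers. Their Theorem 1 bounds the error in terms of the number of false positives and the largest remaining covariance. It does not say when both can be made small. Their discussion asks what further stages, or separate cutoffs, would add.

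For Gaussian designs, sharp answers are known for particular methods. The Lasso needs about $2S\log p$ observations for exact selection (Wainwright, 2009), and this number suffices for orthogonal matching pursuit at high signal to noise ratios (Fletcher and Rangan, 2012). Noiseless $L_1$ minimization needs about $2S\log(p/n)$ (Donoho and Tanner, 2009). Su *et al.* (2017) show that false inclusions occur early on the Lasso path, and Su (2018) locates the first one for three path algorithms.

Results for whole classes of methods are more restricted. Gamarnik and Zadik (2022) find an obstruction to local search below a small multiple of $S\log p$. Celentano *et al.* (2020) treat first order methods with a fixed number of iterations. The low degree bounds of Bandeira *et al.* (2022) concern detection. None of these bounds what a redesigned VISA, with arbitrarily many steps, could do.

We study all such redesigns at once, and obtain four results. First, we bound in finite samples the number of signal variables that any inclusion algorithm can find while making at most $k$ false inclusions. Second, in the sparse regime described in the abstract, we identify the best attainable error for every $k\le n$ and every coefficient profile. Third, we apply this to VISA. With equal coefficients and tuning over a grid, no number of stages or cutoffs takes its LARS version below $2S\log(p/n)$ observations. With decaying coefficients, the published version can fall short of the optimum by an arbitrarily large factor. Finally, for equal coefficients, we calculate exactly how much is gained by admitting variables in large blocks.

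The proofs combine three older ideas. These are statistically equivalent blocks (Tukey, 1947; Fraser, 1951), the deletion argument of sample compression (Littlestone and Warmuth, 1986), and the change of measure used in information theoretic bounds for support recovery (Scarlett and Cevher, 2017). The step that joins them is to stop the algorithm early and delete the signal variables it has not yet found. Their contribution to the response then becomes Gaussian noise exactly, however complicated the preceding path was.

Section 2 defines the class of algorithms. Section 3 gives the bounds and their consequences for VISA. Section 4 treats blocks and generalized linear models, and Section 5 is a discussion. The proofs are in the appendices.

## 2 Methodology

Throughout, the entries of $X$ are independent $N(0,1)$ variables, independent of $\varepsilon$. The vector $\beta$ is fixed and $\sigma\ge0$. We write $\mathbf x_j$ for the columns of $X$ and $\mathcal T$ for the support of $\beta$. Variables in $\mathcal T$ are *signal* variables and the rest are *noise* variables. The mean squared error of an estimate on a new observation is

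$$R(\hat\beta)=\sigma^2+\|\hat\beta-\beta\|_2^2 .$$

In asymptotic statements $n\to\infty$, and $p$, $\beta$, $\sigma$ and the algorithm may depend on $n$.

### 2.1 General Inclusion Algorithms

**Definition 1** *An inclusion algorithm starts with $\mathbf Y$, an independent random seed, and no included variables. Its $i$th step is as follows.*

1. *Using everything it has seen, it chooses a score function $f_i:\mathbb R^n\to\mathbb R$.*
2. *Among the variables not yet included, the one with the largest $f_i(\mathbf x_j)$ is included, provided this score is positive. Ties are broken at random.*
3. *The algorithm sees the index and column of that variable, or else learns that no score was positive.*

*After finitely many steps it returns an estimate supported on the included variables. All choices are measurable.*

The scores need not be covariances, and the calculations on the included columns are unrestricted. For example, the algorithm may run best subset selection on them at every step. It may even be told the true coefficient of each variable it includes.

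A *false inclusion* is the inclusion of a noise variable. It is counted once, even if the variable later leaves the model. Some such convention is needed, since otherwise an algorithm could read the whole design by adding and dropping each variable in turn. For algorithms that never drop a variable, this count is the usual number of false positives.

### 2.2 Inclusion Using LARS and DASSO

In LARS, and in the LARS version of VISA, denoted VISA$_L$, the current direction is computed from the included columns. Let $\gamma(\mathbf x)$ be the distance in that direction at which a candidate $\mathbf x$ would reach the covariance boundary. Let $\gamma_0$ be the distance to the next event involving only included variables, or to the end of the stage. Then $f_i(\mathbf x)=\max\{\gamma_0-\gamma(\mathbf x),0\}$ reproduces the step. This description applies with any number of stages and cutoffs.

The DASSO version, VISA$_D$, also selects a variable by a pivot rule. That rule compares quantities computed from one candidate and the included columns, so it too fits Definition 1. Here a variable counts as included once its coefficient or its constraint becomes active.

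Other examples are forward and forward-backward selection, orthogonal matching pursuit, componentwise boosting, and iterative hard thresholding started at zero with a fixed step size. Centering and scaling a candidate column can be absorbed into the score.

### 2.3 Entry Levels

We need a common clock for all these algorithms. Attach an independent uniform tag to each column and use the tags to break ties. Let $\mu$ be the distribution of a tagged column.

Step $i$ *clears* a set $C_i$ of possible tagged columns. If a variable is included, $C_i$ consists of the points ranked at least as high as that variable. Otherwise $C_i=\{f_i>0\}$. The *level* of a variable $j$ included at step $i$ is

$$u_j=\mu(C_1\cup\dots\cup C_i).$$

Levels never decrease along a run.

Our probability bounds do not depend on the number of steps. We may therefore truncate the algorithm at a fixed number of steps and afterwards let that number grow. We then append $p+1$ steps with $f_i\equiv1$, so that every variable receives a level and every point is eventually cleared.

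**Lemma 1** *Run an inclusion algorithm on any response and any set of columns.*

1. *Deleting variables that have not been included by step $i$, while keeping the response fixed, does not change the first $i$ steps or their levels.*
2. *Suppose the tagged columns indexed by $U$ are independent draws from $\mu$, independent of the response, the seed and the other tagged columns. Then for each $v\in[0,1]$ the events $\{u_j\le v\}$, $j\in U$, are independent and have probability $v$.*

Thus, whatever the algorithm does, the number of noise variables included by level $v$ is $\mathrm{Bin}(p-S,v)$.

## 3 Theoretical Results

Section 3.1 gives the basic inequality. Section 3.2 derives the best attainable error from it, and Section 3.3 compares that error with what VISA can achieve.

### 3.1 Non-Asymptotic Bound

**Theorem 1** *Let $W$ be a nonempty set of signal variables with $|\beta_j|\le b$ for $j\in W$. Fix $\ell>0$ and integers $k\ge0$ and $1\le t<n/(2\ell)$. Define*

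$$V_W=\sigma^2+\sum_{j\in W}\beta_j^2,\qquad I=\frac{nb^2}{2V_W\,(1-2\ell t/n)} .$$

*For every inclusion algorithm, the probability of including $t$ variables from $W$ while having made at most $k$ false inclusions is at most*

$$\left[\frac{e|W|}{t}\exp\left\{-\big(\sqrt\ell-\sqrt I\big)_+^2\right\}\right]^t+P\left\{\mathrm{Bin}(p-S,e^{-\ell})\le k\right\}.\tag{2}$$

Roughly, $I$ is the information that the response carries about one variable of $W$ when the rest of $W$ acts as noise. The second term is small once $\ell$ is somewhat below $\log\{p/(k+1)\}$. If $I$ is smaller still, the first term confines the algorithm to a small part of $W$.

For equal coefficients the exponent in (2) cannot be improved. By *marginal ranking* we mean including the variables in decreasing order of $|\mathbf x_j^T\mathbf Y|$.

**Corollary 1** *Suppose $|\beta_j|=b$ on $\mathcal T$, and that*

$$S=p^{s+o(1)},\qquad k+1=p^{\kappa+o(1)},\qquad n=(2r+o(1))(S+\sigma^2/b^2)\log p,$$

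*where $p\to\infty$, $0<s<1$, $0\le\kappa<1$ and $r>0$. Let $T$ be the number of signal variables included before the $(k+1)$th false inclusion. Put $a=s-(\sqrt{1-\kappa}-\sqrt r)^2$ and fix $\eta>0$.*

1. *If $r<1-\kappa$, every inclusion algorithm has $P(T<p^{a+\eta})\to1$. If also $a>0$, marginal ranking has $P(T>p^{a-\eta})\to1$.*
2. *If $r>1-\kappa$, marginal ranking has $T/S\to1$ in probability.*

Su (2018) found an expression of this form, with $k=0$, for forward selection, the Lasso and least angle regression. Corollary 1 shows that no choice of scores, shrinkage or refitting improves the exponent.

Theorem 1 is also informative when the coefficients are equal and $S/p$ and $n/p$ tend to constants in $(0,1)$. Given $x>0$, take $W=\mathcal T$ and $t=\lfloor\min\{xS,n/(4\ell)\}\rfloor$. Then $I\le n/S$, so the bracket in (2) is below $1/2$ for a large fixed $\ell$. With probability tending to one, finding $xS$ signal variables therefore costs at least $e^{-\ell}(p-S)/2$ false inclusions. The early false inclusions that Su *et al.* (2017) established for the Lasso thus occur for every inclusion algorithm.

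### 3.2 The Best Attainable Error

**Definition 2** *For $\ell>0$, let $V(\ell)$ be the largest solution of $V=G_\ell(V)$, where*

$$G_\ell(V)=\sigma^2+\sum_j\beta_j^2\,1\{\beta_j^2\le 2\ell V/n\}.$$

The function $G_\ell$ is nondecreasing and takes finitely many values. Iterating it from $\sigma^2+\|\beta\|_2^2$ therefore reaches $V(\ell)$. Any $V$ with $G_\ell(V)\ge V$ stays below all the iterates, so

$$G_\ell(V)<V\quad\text{whenever }V>V(\ell).\tag{3}$$

It follows that $V(\ell)$ is nondecreasing in $\ell$. Recursions of this type describe successive decoding (Joseph and Barron, 2014) and message passing at sublinear sparsity (Takeuchi, 2024). The next theorem shows that this one limits every inclusion algorithm. To allow for tuning, we consider $N$ algorithms simultaneously.

**Theorem 2** *Consider $N$ inclusion algorithms, with $\log N=o(n)$. Suppose $S\le\min(n,p/2)$, and that*

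$$L=\log\frac{p}{1+k+\log N}$$

*satisfies $L\to\infty$ and $L=o(n)$. Fix $\eta\in(0,1)$. With probability tending to one, every estimate produced by any of these algorithms with at most $k$ false inclusions satisfies*

$$R(\hat\beta)\ge(1-\eta)\,V\big((1-\eta)L\big).$$

The choice among the $N$ algorithms may be made by cross-validation, or even with knowledge of $\beta$.

For the matching upper bound we assume, for a fixed $\delta>0$, that

$$S=o(n),\qquad \log p=o(n),\qquad n\le p^{1-\delta}.\tag{4}$$

We use the stagewise orthogonal matching pursuit of Donoho *et al.* (2012). Each stage computes the least squares residual $\mathbf r$ on the included variables, and then includes all $j$ with $|\mathbf x_j^T\mathbf r|>z\|\mathbf r\|_2$. We run $\lceil\log^2p\rceil$ stages and return the least squares fit.

**Theorem 3** *Assume (4), and that $\sigma^2+\|\beta\|_2^2\le p^C\max(\sigma^2,\min_{\mathcal T}\beta_j^2)$ for a fixed $C$. Let $0\le k\le n$ and $L=\log\{p/(k+1)\}$. Fix $\eta\in(0,1)$ and take $z^2=2(1+\eta/3)L$. With probability tending to one, the stagewise algorithm makes at most $k$ false inclusions and*

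$$R(\hat\beta)\le(1+\eta)\,V\big((1+\eta)L\big).$$

Theorems 2 and 3 identify $V(\log\{p/(k+1)\})$ as the optimal error. Two cases are easy to read off.

If $|\beta_j|=b$ on $\mathcal T$, the optimal error falls from that of the zero estimate to $\sigma^2$ at

$$n=2(S+\sigma^2/b^2)\log\frac p{k+1}.$$

If $\sigma=0$, order the nonzero coefficients by decreasing magnitude and put

$$S^*=\max_{j\le S}\ \sum_{l\ge j}\beta_{(l)}^2\big/\beta_{(j)}^2 .$$

Then $V(\ell)=0$ exactly when $n>2\ell S^*$. Hence the threshold for exact recovery is $n=2S^*\log\{p/(k+1)\}$. For equal coefficients, $k=0$ and $k=n$ give the familiar values $2S\log p$ and $2S\log(p/n)$. These are the two ends of a single curve that no inclusion algorithm can cross.

### 3.3 Comparison With VISA

The stages of VISA$_L$ that follow the initial Lasso fit only add variables, and they keep the active columns linearly independent. They therefore make at most $n$ inclusions. By a *multi-stage* VISA$_L$ we mean any inclusion algorithm that starts with the Lasso path and continues in this way, with any number of stages and cutoffs. The Lasso path itself can drop variables, so its inclusions need a separate count. In this subsection the algorithms are applied to the columns as generated.

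**Lemma 2** *Assume (4), fix $C>0$, and let $\lambda_{\max}=\|X^T\mathbf Y\|_\infty$. The following hold with probability tending to one.*

1. *At most $n\log^4p$ noise variables are ever active on the Lasso path for $\lambda\ge p^{-C}\lambda_{\max}$.*
2. *For every $\mathbf r\ne0$, at most $(1+o(1))\,n/\{2\log(p/n)\}$ signal variables attain $\|X^T\mathbf r\|_\infty$.*

The second part reflects the known geometry of Gaussian polytopes (Donoho and Tanner, 2009). The first lets us apply Theorem 2 with $k=\lceil n\log^4p\rceil+n$, for which $L\sim\log(p/n)$. This gives the following result.

**Corollary 2** *Assume (4) and fix $C>0$ and $\eta\in(0,1)$. Tune a multi-stage VISA$_L$ in any way over a prespecified list of $e^{o(n)}$ settings, each with initial cutoff at least $p^{-C}\lambda_{\max}$. With probability tending to one,*

$$R(\hat\beta)\ge(1-\eta)\,V\big((1-\eta)\log(p/n)\big).$$

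In particular, suppose the coefficients are equal and $n\le cS\log(p/n)$ for a fixed $c<2$. Then VISA$_L$ asymptotically predicts no better than the zero vector, even without noise and however many stages are added. For VISA$_D$, Theorem 2 gives the same conclusion on any path with at most $np^{o(1)}$ pivots.

For unequal coefficients there is real room for improvement. Every variable in the published VISA$_L$ model belongs to one of three sets: the primary set, the secondary set, or the set held at the boundary in the last step. The members of each set attain the maximum covariance simultaneously. By Lemma 2, exact recovery therefore requires $n\ge(2/3-o(1))S\log(p/n)$, for every positive cutoff. With $m$ such sets, the factor $2/3$ becomes $2/m$.

Now let $\sigma=0$ and $\beta_{(j)}^2=e^{-aj/S}$, with $a$ fixed and $S\to\infty$. Then $S^*\le1+S/a$. The published algorithm thus needs at least $a/3-o(1)$ times as many observations as the algorithm of Theorem 3.

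## 4 Extensions

### 4.1 Inclusion in Blocks

One way around Theorem 1 is to judge excluded variables jointly. We now allow this, and retain only symmetry and the deletion property.

**Definition 3** *A $B$-path is a measurable rule that assigns, to every response and every set of distinct columns, a sequence $\emptyset=\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$ of sets of variables such that:*

1. *each step adds at most $B$ variables;*
2. *relabeling the columns relabels the sets accordingly;*
3. *deleting variables outside $\mathcal A_i$ leaves $\mathcal A_1,\dots,\mathcal A_i$ unchanged.*

An example is block forward selection, which adds the $B$ variables that jointly give the smallest residual sum of squares. We shorten its last block so that it stops with $S$ variables. Ties are broken by a fixed ordering of the sets of column vectors.

**Theorem 4** *Suppose $|\beta_j|=b$ on $\mathcal T$, $S\to\infty$, $L=\log(p/S)\to\infty$, and $Sb^2/(Sb^2+\sigma^2)\to\nu\in(0,1]$. Let $n=(c+o(1))SL$ and $B=\lfloor\alpha S\rfloor$, where $c>0$ and $0<\alpha<1$. Define*

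$$c_\alpha=\frac{2\alpha}{-\log(1-\alpha\nu)} .$$

1. *Suppose $c<c_\alpha$, and let $M=Se^{o(L)}$. For every $B$-path, the largest $\mathcal A_i$ of size at most $M$ contains $o_p(S)$ signal variables.*
2. *Suppose $c>c_\alpha$. Then block forward selection ends with $S-o_p(S)$ signal variables.*

As $\alpha\to0$ we have $c_\alpha\to2/\nu$, which is the constant for single inclusions with $k=S$. Hence even an exhaustive search over blocks of size $o(S)$ gains nothing to first order. As $\alpha\to1$, the constant tends to $2/\{-\log(1-\nu)\}$. This agrees with the information theoretic threshold that Reeves *et al.* (2020) obtained for sufficiently sparse and strong signals.

### 4.2 Generalized Linear Models

Suppose each response is drawn from a distribution that depends on its row of $X$ only through the linear predictor. An algorithm that is given $X\beta$ can generate such responses from its seed. Theorems 1 and 2 therefore hold, with $\sigma=0$, for inclusion algorithms in every generalized linear model with our design. We do not claim that the resulting constants are sharp there.

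## 5 Discussion

For Gaussian designs, the value of self correction depends on the spread of the coefficients. Fitting large coefficients lowers the effective noise and exposes smaller ones. This continues until the fixed point of Definition 2 is reached. Further stages, cutoffs or computation on the included variables cannot move that point. An algorithm must accept more false inclusions or examine excluded variables jointly.

Several questions remain. We have not shown that a multi-stage VISA$_L$ attains the optimum, only that the simpler stagewise algorithm does. Corollary 2 covers very large tuning grids, but not a continuum of cutoffs. Methods with dense iterates, such as Bayesian message passing, use every column and are not constrained by our bounds. Finally, Lemma 1 needs independent columns, and correlated designs would require a different clock.

## A Proof of Lemma 1

A variable that is not included by step $i$ wins none of the first $i$ steps. By induction, deleting it changes no outcome, and hence no score function or cleared set. This proves part 1.

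For part 2, fix a nonempty $U'\subseteq U$ and condition on everything except the tagged columns in $U'$. Run the algorithm without $U'$. This produces scores $f_i$ and cleared sets $C_i$ that cover the whole space.

Order all tagged points as follows. Compare first the earliest $i$ for which the point lies in $C_i$. Within the same $i$, use the ranking of step $i$. Let $F(\zeta)$ be the $\mu$-measure of the points that come no later than $\zeta$. The tags remove ties, so by the randomized probability integral transform $F(\zeta)$ is uniform when $\zeta\sim\mu$.

Now restore $U'$. The run is unchanged until the first step $i$ at which $C_i$ contains a member of $U'$. At that step the earliest member in our ordering, say $\zeta$, is included. The region cleared so far then consists of $C_1\cup\dots\cup C_{i-1}$ and the points ranked at least as high as $\zeta$ at step $i$. Its measure is $F(\zeta)$.

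Since levels never decrease, $\min_{U'}u_j$ is the minimum of $|U'|$ independent uniform variables. Hence

$$P(u_j>v\text{ for all }j\in U')=(1-v)^{|U'|}.$$

This holds for every $U'\subseteq U$, which proves independence.

## B Proof of Theorem 1 and Corollary 1

We first record a change of measure. Let $U\subseteq W$ be nonempty, put $\mathbf w=X_W\beta_W+\varepsilon$, and suppose $\rho=\|\beta_U\|_2^2/V_W<1$. Let $P$ be the law of $(\mathbf w,X_U)$, and let $Q$ be the product of its two marginals. Extend both by the same independent variables, namely $X_{W^c}$, the tags and the seed.

**Lemma 3** *If $\theta>0$ and $\theta^2\rho<1$, then every event $E$ satisfies*

$$P(E)^{1+\theta}\le Q(E)^\theta\,(1-\rho)^{-n\theta/2}\,(1-\theta^2\rho)^{-n/2}.\tag{5}$$

*Proof:* Let $\Lambda=dP/dQ$. One row contributes $-\frac12\log(1-\rho)+\frac12(g^2-h^2)$ to $\log\Lambda$. Here $g$ and $h$ are the standardized entries of $\mathbf w$ and $\mathbf w-X_U\beta_U$ in that row.

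Under $P$ they are standard normal with correlation $\sqrt{1-\rho}$. Thus $g-h$ and $g+h$ are independent, and $\frac12(g^2-h^2)$ is distributed as $\sqrt\rho\,Z_1Z_2$ for independent standard normals $Z_1,Z_2$. Since $Ee^{xZ_1Z_2}=(1-x^2)^{-1/2}$ for $|x|<1$,

$$E_Q\Lambda^{1+\theta}=E_P\Lambda^\theta=(1-\rho)^{-n\theta/2}(1-\theta^2\rho)^{-n/2}.$$

Apply Hölder's inequality to $P(E)=E_Q(\Lambda 1_E)$. ∎

*Proof of Theorem 1.* We may assume $t\le|W|$ and $I<\ell$, since otherwise the claim is trivial. Put $v=e^{-\ell}$, and suppose the event in the theorem occurs.

If the $t$th included member of $W$ has level above $v$, then all noise variables with level at most $v$ precede it. There are then at most $k$ of them. By part 2 of Lemma 1, this case contributes at most the second term of (2).

Otherwise, let $U$ be the first $t$ included members of $W$. By part 1 of Lemma 1, the following event occurs:

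$$E_U=\{\text{in the run with }W\setminus U\text{ deleted, every }j\in U\text{ has }u_j\le v\}.$$

It remains to bound $P(E_U)$ for each fixed $U$ of size $t$. Because $\mathbf Y=\mathbf w+X_{W^c}\beta_{W^c}$, this event depends only on the variables in Lemma 3. Under $Q$, the columns in $U$ are independent of the response and of the other retained columns. Part 2 of Lemma 1 therefore gives $Q(E_U)=e^{-\ell t}$.

Take $\theta=\sqrt{\ell/I}-1$ and write $\omega=2\ell t/n$. Then

$$\rho\le tb^2/V_W=\omega(1-\omega)I/\ell ,$$

so both $\rho$ and $\theta^2\rho$ are at most $\omega$. We have $-\log(1-x)\le x/(1-\omega)$ on $[0,\omega]$. The logarithm of the product of the last two factors in (5) is therefore at most

$$\frac{n\rho}{2(1-\omega)}\,\theta(1+\theta)\le tI\theta(1+\theta).$$

Consequently

$$\log P(E_U)\le t\left(\theta I-\frac{\theta\ell}{1+\theta}\right)=-t\big(\sqrt\ell-\sqrt I\big)^2 .$$

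Summing over the $\binom{|W|}t\le(e|W|/t)^t$ choices of $U$ gives (2). ∎

*Proof of Corollary 1.* Let $r<1-\kappa$. We may assume $a+\eta<s$. Apply Theorem 1 with $W=\mathcal T$, $t=\lceil p^{a+\eta}\rceil$ and $\ell=(1-\kappa-\xi)\log p$, where $\xi>0$ is small. Then $\ell t/n\to0$ and $I=(r+o(1))\log p$. The bracket in (2) is eventually at most $p^{-\eta/2}$. The binomial mean is $p^{\kappa+\xi+o(1)}\gg k+1$. Both terms vanish, which proves the upper bound on $T$.

For marginal ranking, write $\varepsilon=\sigma\mathbf x_0$ with $\mathbf x_0$ standard normal. Put $\bar\beta=(\sigma,\beta)$ and $V_0=\|\bar\beta\|_2^2$. Given $\mathbf Y$, the vector $(\mathbf x_j^T\mathbf Y/\|\mathbf Y\|_2)_{j=0}^p$ is normal with mean $\bar\beta\|\mathbf Y\|_2/V_0$ and covariance $\mathrm{Id}-\bar\beta\bar\beta^T/V_0$. It is thus distributed as

$$Z+\bar\beta\,\frac{\|\mathbf Y\|_2-\bar\beta^TZ}{V_0},$$

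where $Z$ is standard normal and independent of $\mathbf Y$. The fraction equals $(1+o_p(1))\sqrt{n/V_0}$. So the noise coordinates are standard normal, and the signal coordinates are shifted by a common magnitude $\sqrt{(2r+o_p(1))\log p}$.

Consider the threshold $\sqrt{2(1-\kappa+\xi)\log p}$. The expected number of noise variables above it is $o(k+1)$, so with probability tending to one there are at most $k$. Also with probability tending to one, it is exceeded by every signal variable with

$$\mathrm{sign}(\beta_j)Z_j>\big(\sqrt{1-\kappa+2\xi}-\sqrt r\big)\sqrt{2\log p}.$$

The number of these is binomial. In case 1 its mean is $p^{s-(\sqrt{1-\kappa+2\xi}-\sqrt r)^2+o(1)}$. In case 2, for small $\xi$, its success probability tends to one. Taking $\xi$ small proves both claims. ∎

## C Proof of Theorem 2

Write $V=V((1-\eta)L)$, $b^2=2(1-\eta)LV/n$ and $W=\{j\in\mathcal T:\beta_j^2\le b^2\}$. By Definition 2, $V_W=V$. If $W$ is empty, then $V=\sigma^2$ and there is nothing to prove.

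Otherwise apply Theorem 1 with $\ell=(1-\eta/4)L$ and $t=\lfloor\eta n/(8L)\rfloor$. Then $2\ell t/n\le\eta/4$, so

$$I\le\frac{(1-\eta)L}{1-\eta/4}\le(1-3\eta/4)L,\qquad \big(\sqrt\ell-\sqrt I\big)^2\ge\frac{\eta^2L}{16}.$$

Since $e|W|/t=O(L)$, the first term of (2) is eventually at most $e^{-c_\eta n}$ for some $c_\eta>0$.

The binomial mean $\bar m$ is at least $\frac12(1+k+\log N)e^{\eta L/4}$, which eventually exceeds $2k$. By Chernoff's bound, the second term is at most $e^{-\bar m/8}$.

Both terms are $o(1/N)$. With probability tending to one, therefore, each of the estimates in question is nonzero on fewer than $t$ members of $W$. It then satisfies $R(\hat\beta)\ge V-tb^2\ge(1-\eta/4)V$.

## D Proof of Theorem 3

Put $\xi=\eta/3$ and $m=\lceil\log^2p\rceil$.

*False inclusions.* Each stage clears a subset of $\{\mathbf x:|\mathbf x^T\mathbf r|>z\|\mathbf r\|_2\}$, a set of measure at most $e^{-z^2/2}$. All included variables therefore have level at most $me^{-(1+\xi)L}$. By Lemma 1, the expected number of false inclusions is at most $(k+1)me^{-\xi L}$.

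Since $e^{-L}\le2p^{-\delta}$, Markov's inequality shows that, with probability tending to one, this number is at most $f=(k+1)p^{-\xi\delta/2}$. Note that $f<k+1$ and $f\log p=o(n)$.

*The Gram matrices.* Write $\varepsilon=\sigma\mathbf x_0$ and $\beta_0=\sigma$. For $d\le n$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

Take a union bound over the at most $p^f$ sets $\mathcal F$ of $\lfloor f\rfloor$ noise variables. For some $\Delta\to0$, with probability tending to one,

$$\|X_J^TX_J/n-\mathrm{Id}\|_{\mathrm{op}}\le\Delta\quad\text{for all }J=\{0\}\cup\mathcal T\cup\mathcal F .$$

The rest of the proof is deterministic on these two events.

*One stage.* Let $\mathcal A$ be the included set, $D=(\{0\}\cup\mathcal T)\setminus\mathcal A$, and $V=\|\beta_D\|_2^2$. Let $\Pi$ project onto the orthogonal complement of the included columns. Then $\mathbf r=\Pi X_D\beta_D$. The Schur complement $X_D^T\Pi X_D/n$ has eigenvalues in $[1-\Delta,1+\Delta]$, so

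$$\|\mathbf r\|_2^2\le(1+\Delta)nV,\qquad \|X_D^T\mathbf r/n-\beta_D\|_2^2\le\Delta^2V .$$

Consider a signal variable in $D$ with $\beta_j^2>2(1+2\xi)LV/n$ that this stage fails to include. By the first inequality, $|\mathbf x_j^T\mathbf r/n-\beta_j|\ge c_\xi|\beta_j|$ for a constant $c_\xi>0$ and all large $n$. By the second, the squared coefficients of all such variables sum to at most $\Delta^2V/c_\xi^2$. The next value of $V$ therefore satisfies

$$V'\le G_{(1+2\xi)L}(V)+o(1)V.\tag{6}$$

*Convergence.* Put $\omega=(1+2\xi)/(1+3\xi)$ and $V^*=V((1+\eta)L)$. If $\omega V>V^*$, then (3) gives

$$G_{(1+2\xi)L}(V)=G_{(1+\eta)L}(\omega V)<\omega V .$$

By (6), $V$ is multiplied by at most $\omega+o(1)$ at each stage until $V\le V^*/\omega$. It never increases.

If the contraction lasted all $m$ stages, the range assumption would give $V<\max(\sigma^2,\min_{\mathcal T}\beta_j^2)$. Since $V\ge\sigma^2$, every signal variable would then be included, and so $V=\sigma^2\le V^*$. In either case the final value is at most $V^*/\omega\le(1+\xi)V^*$.

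The least squares error on $\mathcal A$ is $(X_{\mathcal A}^TX_{\mathcal A})^{-1}X_{\mathcal A}^TX_D\beta_D$. Its squared norm is at most $\Delta^2V/(1-\Delta)^2$. Hence $R(\hat\beta)\le(1+o(1))V\le(1+\eta)V^*$ for large $n$.

## E Proof of Lemma 2

Let $K=\{\mathbf d:\|X^T\mathbf d\|_\infty\le1\}$. Put $q=4n\log(2p)/p$, and define $z$ by $P(|N(0,1)|>z)=q$. By (4) and the usual normal tail estimates, $z^2\sim2\log(p/n)$ and $e^{-z^2/2}=O(zq)$.

Almost surely $K$ is a polytope, and each vertex is determined by $n$ columns and their signs. A candidate vertex of norm above $1/z$ satisfies the other $p-n$ constraints with probability at most $(1-q)^{p-n}$. There are at most $(2p)^n$ candidates. So, with probability at least $1-(2p)^ne^{-q(p-n)}\to1$,

$$\|\mathbf d\|_2\le1/z\quad\text{for all }\mathbf d\in K.\tag{7}$$

For part 2, put $\mathbf d=\mathbf r/\|X^T\mathbf r\|_\infty\in K$. The number of signal variables attaining the maximum is at most $\|X_{\mathcal T}^T\mathbf d\|_2^2$. By (7) and the singular value bound in Appendix D, this is at most $(1+o(1))n/z^2$.

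For part 1, let $\tau=1/\lambda$ range from $\tau_0=1/\lambda_{\max}$ to $p^C\tau_0$. Let $\mathbf d(\tau)\in K$ be the Lasso residual multiplied by $\tau$. This curve is continuous and piecewise linear. On each piece, $\mathbf d(\tau)=\tau\Pi\mathbf Y+\mathbf d_0$, where $\mathbf d_0$ lies in the span of the active columns and $\Pi$ projects onto its orthogonal complement. Hence

$$\frac{d}{d\tau}\|\mathbf d\|_2^2=2\tau\|\mathbf d'\|_2^2 .$$

By (7) and the Cauchy–Schwarz inequality, the length of the curve satisfies

$$\int\|\mathbf d'\|_2\,d\tau\le\left(\int\tau\|\mathbf d'\|_2^2\,d\tau\right)^{1/2}\left(\int\frac{d\tau}\tau\right)^{1/2}\le\frac{\sqrt{C\log p}}z .$$

The region cleared by the Lasso path lies in $\{\mathbf x:\max_\tau|\mathbf x^T\mathbf d(\tau)|\ge1\}$. To bound its measure, hold the curve fixed and let $\mathbf x$ be standard normal. Then

$$\max_\tau e^{z^2\mathbf x^T\mathbf d(\tau)}\le e^{z^2\mathbf x^T\mathbf d(\tau_0)}+z^2\int|\mathbf x^T\mathbf d'|\,e^{z^2\mathbf x^T\mathbf d}\,d\tau .$$

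Shifting the Gaussian mean and using (7) gives

$$E\,|\mathbf x^T\mathbf d'|\,e^{z^2\mathbf x^T\mathbf d}=e^{z^4\|\mathbf d\|_2^2/2}\,E\,|(\mathbf x+z^2\mathbf d)^T\mathbf d'|\le e^{z^2/2}(1+z)\|\mathbf d'\|_2 .$$

By Markov's inequality and symmetry, the cleared region has measure at most

$$v_n=2e^{-z^2/2}\left\{1+z(1+z)\sqrt{C\log p}\right\}=O\!\left(\frac{n\log^3p}{p}\right).$$

By Lemma 1, the expected number of noise variables with level at most $v_n$ is $O(n\log^3p)$. Another application of Markov's inequality completes the proof.

## F Proof of Theorem 4

Let $g(x)=-\frac c2\log(1-\nu x)$ for $0\le x\le1$, allowing $g(1)=\infty$. This function is convex with $g(0)=0$. The conditions $c<c_\alpha$ and $c>c_\alpha$ say that $g(\alpha)<\alpha$ and $g(\alpha)>\alpha$, respectively.

*Part 1.* For every sufficiently small $\xi>0$ there is a $\theta\in(0,1/2)$ with $g(\alpha+\xi)<(1-2\theta)(\alpha+\xi)$. Suppose some $\mathcal A_i$ of size at most $M$ contains at least $\xi S$ signal variables. Take the first such set, and let $U$ be its signal part. Then $t=|U|$ lies between $\xi S$ and $(\alpha+\xi)S$.

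By the deletion property, the following event $E_U$ occurs. In the run with $\mathcal T\setminus U$ deleted, $U$ is contained in the largest set of size at most $M$.

Fix $U$ and use Lemma 3 with $W=\mathcal T$. Under $Q$, the $p-S+t$ retained columns are identically distributed and independent of each other and of the response. By symmetry,

$$Q(E_U)\le\binom Mt\Big/\binom{p-S+t}t\le e^{-(1-o(1))tL}.$$

Since $\theta<1$, we have $1-\theta^2\rho\ge(1-\rho)^{\theta^2}$. Thus (5) gives

$$P(E_U)\le Q(E_U)^{\theta/(1+\theta)}(1-\rho)^{-n\theta/2}.$$

Here $\rho=tb^2/(Sb^2+\sigma^2)$. By convexity, $-\frac n2\log(1-\rho)\le(1-2\theta)tL$ for large $n$, uniformly in $t\le(\alpha+\xi)S$. Since $1/(1+\theta)\ge1-\theta$, it follows that

$$P(E_U)\le\exp\{-(\theta^2-o(1))\,\xi SL\}.$$

There are at most $2^S$ sets $U$, and $L\to\infty$, so the total probability tends to zero. As $\xi$ is arbitrarily small, part 1 follows.

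*Part 2.* Write $\mathrm{RSS}(\mathcal A)$ for the residual sum of squares on $\mathcal A$. For $U\subseteq\mathcal T$, $\mathrm{RSS}(U)$ is $\sigma^2+(S-|U|)b^2$ times a $\chi^2_{n-|U|}$ variable. Since $n/S\to\infty$, chi-squared concentration and a union bound give, uniformly in $U$,

$$\mathrm{RSS}(U)=(1+o_p(1))\,n\{\sigma^2+(S-|U|)b^2\}.\tag{8}$$

Suppose $\mathrm{RSS}(U)>0$, and let $\mathcal F$ be a set of $f\le S$ noise variables. Enlarging $\mathcal F$ to $2S$ independent Gaussian columns can only lower the residual. So the ratio $H=\mathrm{RSS}(U\cup\mathcal F)/\mathrm{RSS}(U)$ is stochastically at least a $\mathrm{Beta}(a,S)$ variable, where $a=(n-|U|-2S)/2$. For fixed $\xi\in(0,1)$, $q=(1-\xi)n/2$ and large $n$,

$$EH^{-q}\le\prod_{i=0}^{S-1}\frac{a+i}{a-q+i}\le(2/\xi)^S .$$

Hence $P(-q\log H>fL+\xi SL)\le(2/\xi)^Se^{-fL-\xi SL}$.

There are at most $p^f/f!=e^{fL}S^f/f!$ sets $\mathcal F$ of size $f$. Summing over $U$ and $\mathcal F$ gives a total probability of at most $(4e/\xi)^Se^{-\xi SL}\to0$. Since $\xi$ is arbitrary, we have uniformly

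$$-\frac n{2SL}\log H\le\frac fS+o_p(1).\tag{9}$$

Work on events, with probability tending to one, on which the errors in (8) and (9) tend to zero. The algorithm takes a bounded number of steps. We show by induction that it has $o(S)$ noise variables after each step.

Suppose this first fails at some step. Along a subsequence, the set after that step has $(x+o(1))S$ variables, of which $(y+o(1))S$ are noise, where $\alpha\le x\le1$ and $0<y\le x$. Define the gain of a set $\mathcal A$ as

$$-\frac n{2SL}\log\frac{\mathrm{RSS}(\mathcal A)}{n(\sigma^2+Sb^2)} .$$

By (8) and (9), the gain of the chosen set is at most $g(x-y)+y+o(1)$.

The block could instead have been filled with signal variables, because the total size is at most $S$. By (8) and the induction hypothesis, the resulting gain has lower limit at least $g(x)$. Optimality of the chosen block therefore gives $g(x)-g(x-y)\le y$.

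However, by convexity the slope of $g$ over $[x-y,x]$ is at least its slope over $[0,\alpha]$, which exceeds one. This contradiction completes the proof.
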